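# Memoryless Acceleration of Gradient Descent under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent can be accelerated through its step sizes alone, but the known constructions use an iteration counter, the history of the run, or random draws. The step sizes studied under generalized smoothness are instead *memoryless*: they are fixed functions of the current function value and gradient norm. Their guarantees are of order $1/N$. We show that this is not a barrier. Our rule takes a Polyak step towards the nearest lower point of a fixed Cantor set of function values, unless the usual safe step is longer. On convex $(L_0,L_1)$-smooth functions it reaches accuracy $\varepsilon$ in $O\big((L_0R^2/\varepsilon)^{7/8}+L_1^2R^2\big)$ iterations, where $R$ bounds the initial distance to a minimizer. On $L$-smooth convex functions the best iterate therefore converges as $O(N^{-8/7})$. A periodic version of the rule does not need the optimal value. In contrast, no rule that depends only on the gradient norm, only on the function error, or only on the Polyak ratio beats $1/N$.

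## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)$$
for a convex function $f$, and the method $x^{k+1}=x^k-\gamma_k\nabla f(x^k)$.

Under $(L_0,L_1)$-smoothness the step size has to react to the current point. The methods $(L_0,L_1)$-GD and clipped GD compute it from the gradient norm, and the Polyak step size [13] also uses the function error. For such rules, [5, 15] prove the complexity $O(L_0R^2/\varepsilon+L_1^2R^2)$. The second term was refined in [12, 14, 15], but the first term has remained. For the Polyak step size it is tight already on $L$-smooth functions [9].

Krivchenko [11] analyzes one step of gradient descent with a performance estimation template that has three initial data: a distance bound $R$, the gradient norm $G$ and the function error $F$. The conclusion of [11] suggests making the step size a parameter of the template as well. Choosing that parameter for each value of the data gives a rule $\gamma=\gamma(F,G)$, in which $L_0,L_1,R$ are constants of the problem. This leads to the question of the present paper.

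> *Can a step size that is a fixed function of the current function value and gradient norm make gradient descent converge faster than $1/N$?*

For $L$-smooth functions, step sizes that depend on $k$ do accelerate [1, 6]. The silver schedule [1] attains the exponent $\log_2(1+\sqrt2)\approx1.2716$, which is optimal among predetermined schedules [10]. Anytime schedules appear in [18], and adaptive or randomized constructions in [19, 20, 21]. These methods use the iteration index, the past of the run, or random draws to decide when a long step is due. A memoryless rule has none of these. It repeats the same long step whenever the same pair $(F,G)$ comes back. To our knowledge, no rate better than $1/N$ was known for any memoryless rule on smooth convex functions.

We answer the question positively, by using the function value as a clock. The rule takes long steps across the gaps of a Cantor set of levels and short steps on the set itself. This clock is unreliable: a long step can increase $f$, send the method back to an earlier gap, and be repeated many times. The executed steps therefore follow no fixed schedule. The analysis shows that the total cost of these setbacks is controlled by a single telescoping quantity.

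Several ingredients have precedents. Polyak steps towards a target level go back to [4, 13]. The pattern "block, long step, block" is that of the silver schedule. Our potential was suggested by the inequalities used to concatenate fixed schedules in [7, 17, 18]. Using other iterates as reference points is familiar from last-iterate analysis [16].

**Contributions.**

- We give a memoryless rule with complexity $O\big((L_0R^2/\varepsilon)^{7/8}+L_1^2R^2\big)$ on convex $(L_0,L_1)$-smooth functions, in every dimension (Theorem 3). One rule works for all $\varepsilon$. The result is new already for $L_1=0$.
- We obtain the same bound, for a prescribed $\varepsilon$, without knowing the optimal value (Theorem 4).
- We prove a multi-step inequality that survives arbitrarily many returns to earlier levels (Theorem 1).
- We show that rules depending only on $G$, only on $F$, or only on $F/G^2$ do not accelerate (Theorem 5 in the appendix).

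The exponent $8/7$ is below the silver exponent, and we do not claim that it is optimal among memoryless rules. The absolute constants are large, and the term $L_1^2R^2$ is not optimized.

## 2 Preliminaries

All norms are Euclidean.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and it has a minimizer $x_*$ with $\|x^0-x_*\|\le R$.

**Assumption 2 (Symmetric $(L_0,L_1)$-smoothness).** There are $L_0>0$ and $L_1\ge0$ such that for all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

Both assumptions hold throughout. In the analysis we subtract $f(x_*)$ from $f$ and from all levels, so that $f(x_*)=0$. We write
$$g_k=\nabla f(x^k),\qquad G_k=\|g_k\|,\qquad F_k=f(x^k),\qquad M_k=F_k-\tfrac12\gamma_kG_k^2 .$$
For any $\gamma_k>0$ and any point $z$, convexity gives
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\gamma_k\big(M_k-f(z)\big). \tag{1}$$
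Summing (1) over $m\le k<n$, once with $z=x^n$ and once with $z=x^m$, yields
$$2\sum_{k=m}^{n-1}\gamma_k(M_k-F_n)\ \le\ \|x^m-x^n\|^2\ \le\ 2\sum_{k=m}^{n-1}\gamma_k(F_m-M_k). \tag{2}$$
The letter $C$ denotes absolute constants, which may change from line to line.

## 3 Properties of short and long steps

Smoothness enters through two known inequalities.

**Lemma 1** ([11, Lemmas 2 and 3], building on [2, 5]). *Let $\ell(x)=L_0+L_1\|\nabla f(x)\|$. For all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\ell(x)e^{L_1\|x-y\|}\|x-y\|^2, \tag{3}$$
$$\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\ell(y)e^{L_1\|x-y\|}}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{4}$$

For a closed set $\mathcal C\subset\mathbb R$, put $\lfloor t\rfloor_{\mathcal C}=\max\{c\in\mathcal C:c\le t\}$.

> **Algorithm 1.** Gradient descent with a set of target levels.
>
> **Input:** $x^0$, $L_0$, $L_1$, and a closed set $\mathcal C\subset\mathbb R$ with $\inf\mathcal C\le f(x_*)$.
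>
> For $k=0,1,\dots$, stop if $\nabla f(x^k)=0$. Otherwise set $x^{k+1}=x^k-\gamma_k\nabla f(x^k)$, where
> $$\gamma_k=\max\left\{\frac1{L_0+2L_1\|\nabla f(x^k)\|},\ \frac{f(x^k)-\lfloor f(x^k)\rfloor_{\mathcal C}}{\|\nabla f(x^k)\|^2}\right\}.$$

A step is *long* if the second entry is strictly larger, and *short* otherwise. A long step has *target* $\lfloor F_k\rfloor_{\mathcal C}$ and satisfies
$$M_k=\lfloor F_k\rfloor_{\mathcal C}+\tfrac12\gamma_kG_k^2 .$$

**Lemma 2.** *A short step satisfies*
$$M_k\ge F_{k+1}+\tfrac12\gamma_kG_{k+1}^2,\qquad G_{k+1}\le G_k. \tag{5}$$
*If also $L_1G_k\ge L_0$, then $M_k\ge\gamma_kG_k^2/36$.*

*Proof.* Let $w=L_1\gamma_kG_k$. Then
$$\gamma_k\ell(x^k)e^{w}=(1-w)e^w\le1-w^2/2 .$$
So (4) with $y=x^k$ and $x=x^{k+1}$ gives
$$\tfrac12\gamma_k\|g_k-g_{k+1}\|^2\le F_k-F_{k+1}-\gamma_k\langle g_{k+1},g_k\rangle,$$
that is, $F_k-F_{k+1}\ge\frac12\gamma_k(G_k^2+G_{k+1}^2)$. Convexity gives $F_k-F_{k+1}\le\gamma_kG_k^2$. These two inequalities prove (5).

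By (3), $0\le F_{k+1}\le M_k-w^2\gamma_kG_k^2/4$. If $L_1G_k\ge L_0$, then $w\ge1/3$, which proves the last claim. ∎

For $c>0$, define the first passage time
$$n(c)=\min\{k:F_k\le c\}.$$
Let $S(i,j)$ be the number of indices $i\le k<j$ with $L_1G_k<L_0$. Each such index has $\gamma_k\ge1/(3L_0)$, so
$$S(i,j)\le3L_0\sum_{k=i}^{j-1}\gamma_k. \tag{6}$$

**Lemma 3.** *Let $c\in\mathcal C$ and $c>0$.*

*(a) Every $k<n(c)$ has $M_k\ge c$, except possibly $k=n(c)-1$ when that step is short. In that case $M_k\ge F_{n(c)}$.*

*(b) The time $n(c)$ is finite. For $k\le n(c)$ we have $\|x^k-x_*\|\le R$, and hence $G_k\ge F_k/R$.*

*(c) $n(c)\le S(0,n(c))+162L_1^2R^2$.*

*Proof.* A long step with $k<n(c)$ has $M_k\ge\lfloor F_k\rfloor_{\mathcal C}\ge c$. A short step has $M_k\ge F_{k+1}$. This proves (a).

In particular $M_k\ge0$ for $k<n(c)$, so by (1) the distance to $x_*$ does not increase. The gradient is bounded on the ball of radius $R$ around $x_*$, so the step sizes are bounded away from zero. If $n(c)$ were infinite, (1) would decrease the squared distance by at least $2\gamma_kc$ at every step, which is impossible. This proves (b).

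Finally, let $k<n(c)$ and $L_1G_k\ge L_0$. Then $\gamma_kG_k\ge1/(3L_1)$, and both kinds of step satisfy $M_k\ge\gamma_kG_k^2/36$. By (1), the squared distance to $x_*$ decreases by at least $1/(162L_1^2)$. This proves (c). ∎

It remains to bound $S$. The next lemma prices the recovery from a long step that misses its target.

**Lemma 4.** *Let $c\in\mathcal C$, $c>0$ and $i\le n(c)$. If $f(z)\le c$ and $\|z-x_*\|\le R$, then*
$$S(i,n(c))\le1+\frac{7L_0R\,\|x^i-z\|}{c}. \tag{7}$$
*In particular, for $0<b<c$ in $\mathcal C$,*
$$S(0,n(c))\le1+\frac{7L_0R^2}{c},\qquad S(n(c),n(b))\le1+\frac{7L_0R^2(c-b)}{b^2}. \tag{8}$$

*Proof.* Let $r=\|x^i-z\|\le2R$. If $r=0$, then $i=n(c)$ and there is nothing to prove. Otherwise put $z'=z+\frac r{2R}(x_*-z)$. Then
$$f(z')\le c-\frac{rc}{2R},\qquad \|x^i-z'\|\le\frac{3r}2 .$$
Sum (1) with the point $z'$ over $i\le k\le n(c)-2$. On this range $M_k\ge c$, so the step sizes add up to at most $9rR/(4c)$. Now (6) gives (7).

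The first bound in (8) follows with $z=x_*$. For the second, let $i=n(c)$; we may assume $F_i>b$. Apply (7) at the level $b$ with $z=x^i+\frac{F_i-b}{F_i}(x_*-x^i)$. ∎

## 4 Construction of the multi-step template

Let $\mathcal K\subset[0,1]$ be the Cantor set obtained by repeatedly deleting the open middle sixth of every interval. An interval $B=[b,c]$ with $b>0$ and length $|B|$ is a *block* if
$$\mathcal C\cap B=b+|B|\,\mathcal K .$$
Its *children* are the blocks $B^+=[b^+,c]$ and $B^-=[b,c^-]$, each of length $\frac5{12}|B|$. They are separated by the *gap* $(c^-,b^+)$, of length $\frac16|B|$.

Our potential is a quadratic polynomial in a level $s$. When $G_k>0$, set
$$\Phi_k(s)=\frac{(s-F_k)^2}{G_k^2}-2\sum_{i<k}\gamma_i(s-M_i).$$
It does not change with $k$ as long as $f$ is affine along the trajectory.

**Lemma 5.**

*(a) If step $k$ is short, $G_{k+1}>0$ and $s\ge F_k$, then $\Phi_{k+1}(s)\ge\Phi_k(s)$.*

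*(b) If step $m$ is long with target $c>0$, $m<n(c)$ and $G_{n(c)}>0$, then $\Phi_{n(c)}(c)\ge\Phi_m(c)$.*

*Proof.* For a short step and every $s$, (5) gives
$$\frac{(s-F_{k+1})^2}{G_{k+1}^2}-2\gamma_k(s-M_k)\ \ge\ \frac{(s-F_{k+1}-\gamma_kG_{k+1}^2)^2}{G_{k+1}^2}. \tag{9}$$
By (5) we also have $F_{k+1}+\gamma_kG_{k+1}^2\le F_k$ and $G_{k+1}\le G_k$. So for $s\ge F_k$ the right side of (9) is at least $(s-F_k)^2/G_k^2$. This proves (a).

For (b), put $n=n(c)$. Since $2\gamma_m(M_m-c)=(F_m-c)^2/G_m^2$,
$$\Phi_n(c)-\Phi_m(c)=\frac{(c-F_n)^2}{G_n^2}+2\sum_{k=m+1}^{n-1}\gamma_k(M_k-c).$$
By Lemma 3(a), only a final short step can contribute a negative term. By (9), the first term compensates for it. ∎

Part (b) controls the potential only at the target itself. The next lemma carries this control to higher levels. It assumes nothing about the steps after the long one.

**Lemma 6.** *Let step $m$ be long with target $t$. Let $n>m$ satisfy $F_n<t$ and $G_n>0$. Put*
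$$a=F_m-t,\qquad \Delta=t-F_n,\qquad \delta=a+\Delta,\qquad Q=\Phi_n-\Phi_m,$$
$$Y=\|x^m-x^n\|^2-\frac{\delta^2}{G_m^2},\qquad z=x^m+\frac a\delta(x^n-x^m).$$
*Then $f(z)\le t$ and*
$$\|x^{m+1}-z\|^2\le\frac{a^2}{\delta^2}\,Y. \tag{10}$$
*In particular $Y\ge0$. Moreover, for every $s\ge t$, with $u=s-F_n$,*
$$\frac{Q(s)}{u^2}\ \ge\ \frac{Q(t)}{\Delta^2}+Y\omega(u),\qquad\text{where }\ \omega(u)=\Big(\frac1\Delta-\frac1u\Big)\Big(\frac2\delta-\frac1\Delta-\frac1u\Big). \tag{11}$$

*Proof.* Convexity gives $f(z)\le t$ and $\langle g_m,x^m-x^n\rangle\ge\delta$. Since $\gamma_m=a/G_m^2$,
$$x^{m+1}-z=\frac a\delta\Big(x^m-x^n-\frac{\delta}{G_m^2}g_m\Big).$$
Expanding the squared norm proves (10).

Write $Q(F_n+u)=(G_n^{-2}-G_m^{-2})u^2+\Lambda(u)$, where
$$\Lambda(u)=\frac{u^2-(u-\delta)^2}{G_m^2}-2\sum_{k=m}^{n-1}\gamma_k(F_n+u-M_k).$$
The function $\Lambda$ is affine. The two inequalities in (2) say exactly that
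$$\Lambda(0)\le Y,\qquad\Lambda(\delta)\le-Y .$$
Substituting $\Lambda(u)=(1-u/\delta)\Lambda(0)+(u/\delta)\Lambda(\delta)$, we obtain
$$\frac{Q(s)}{u^2}-\frac{Q(t)}{\Delta^2}=-\Big(\frac1\Delta-\frac1u\Big)\left[\Big(\frac1u+\frac1\Delta-\frac1\delta\Big)\Lambda(0)+\frac{\Lambda(\delta)}\delta\right].$$
Both expressions in round brackets are nonnegative, because $u\ge\Delta$ and $\delta\ge\Delta$. Inserting the bounds on $\Lambda(0)$ and $\Lambda(\delta)$ gives (11). ∎

**Remark 1.** Take two blocks of length $1$ separated by a gap of length $a$, so that $\Delta=1$ and $u=2+a$. Then $\omega(u)\ge0$ exactly when $a\le\sqrt2-1$, which is the proportion in the silver schedule. Our set has $a=2/5$. The small slack pays for the failed long steps.

For a block $B=[b,c]$ with $G_{n(b)}>0$, define its *surplus*
$$D(B)=\inf_{s\ge c}\ \Big(\frac{c-F_{n(b)}}{s-F_{n(b)}}\Big)^2\big(\Phi_{n(b)}(s)-\Phi_{n(c)}(s)\big).$$
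The surplus is then also defined for all descendants of $B$, since $G_k>0$ for $k<n(b)$. Letting $s\to\infty$ shows that
$$D(B)\le(c-F_{n(b)})^2\big(G_{n(b)}^{-2}-G_{n(c)}^{-2}\big). \tag{12}$$

We also define an index $m(B)$ and a *miss* $r(B)$.

- If there is no long step with $n(b^+)\le k<n(c^-)$, put $m(B)=n(c^-)$ and $r(B)=0$.
- Otherwise let $m=m(B)$ be the first such step. The steps from $n(b^+)$ to $m-1$ are short and decrease $f$. Hence $F_m$ lies in the gap, and the target is $c^-$. Put $r(B)=\|x^{m+1}-z\|$, where $z$ is the point of Lemma 6 with $n=n(b)$.

**Theorem 1.** *Every block $B=[b,c]$ with $G_{n(b)}>0$ satisfies $D(B)\ge0$ and*
$$D(B)\ \ge\ D(B^+)+\Big(\frac{c-F_{n(b)}}{c^--F_{n(b)}}\Big)^2D(B^-)+\frac{r(B)^2}3 . \tag{13}$$

*Proof.* We first prove (13) assuming $D(B^+)\ge0$. Put
$$n=n(b),\qquad m=m(B),\qquad\Delta=c^--F_n,\qquad u_0=c-F_n .$$
Fix $s\ge c$ and let $u=s-F_n$. We split
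$$\Phi_n-\Phi_{n(c)}=\big[\Phi_{n(b^+)}-\Phi_{n(c)}\big]+\big[\Phi_m-\Phi_{n(b^+)}\big]+\big[\Phi_n-\Phi_m\big]$$
and evaluate each bracket at $s$.

Since $F_n\le F_{n(b^+)}<c$, the first bracket is at least
$$\Big(\frac{s-F_{n(b^+)}}{c-F_{n(b^+)}}\Big)^2D(B^+)\ \ge\ \frac{u^2}{u_0^2}D(B^+).$$
The second bracket is nonnegative by Lemma 5(a). We claim that the third satisfies
$$\Phi_n(s)-\Phi_m(s)\ \ge\ \frac{u^2}{\Delta^2}D(B^-)+\frac{u^2}{u_0^2}\cdot\frac{r(B)^2}3. \tag{14}$$

If $m=n(c^-)$, then (14) follows from the definition of $D(B^-)$. Otherwise apply Lemma 6 with $t=c^-$. By Lemma 5(b),
$$Q(c^-)\ge\Phi_n(c^-)-\Phi_{n(c^-)}(c^-)\ge D(B^-).$$
Let $\beta=|B|/12$. Then $u_0=\Delta+7\beta$, $\Delta\ge5\beta$ and $a\le2\beta$. Therefore
$$7\beta\Delta-a(2\Delta+7\beta)\ \ge\ 3\beta\Delta-14\beta^2\ \ge\ \beta\Delta/5,$$
and so
$$u_0^2\,\omega(u_0)=\frac{7\beta}{\Delta}\cdot\frac{7\beta\Delta-a(2\Delta+7\beta)}{\delta\Delta}\ \ge\ \frac{7\beta^2}{5\Delta\delta}\ \ge\ \frac{a^2}{3\delta^2}.$$
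Both factors of $\omega$ are positive at $u_0$ and increase with $u$, so $\omega(u)\ge\omega(u_0)$. Now (10) and (11) give (14).

Adding the three estimates, multiplying by $u_0^2/u^2$ and taking the infimum over $s$ proves (13).

It remains to start the induction. Only finitely many long steps occur before time $n(b)$, and each starts from a value outside the closed set $\mathcal C$. Choose $\eta>0$ smaller than the distance from each of these values to $\mathcal C$. Let $B'=[b',c']$ be a descendant of $B$ with $|B'|\le\eta$.

A step before time $n(b)$ that starts from a value in $B'$ is short, so it decreases $f$. By induction on $k$, all steps with $n(c')\le k<n(b')$ start in $B'$ and are short. Lemma 5(a) then gives $D(B')\ge0$. Applying (13) upwards through the finitely many larger descendants completes the proof. ∎

By (12), the first claim of Theorem 1 gives $G_{n(b)}\le G_{n(c)}$. Thus the gradient norm does not increase from the first entry into a block to the first exit below it, however the method oscillates in between.

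## 5 Worst-case number of iterations

Call a block $B=[b,c]$ *regular* if $b-F_{n(b)}\le|B|/9$. Write $S(B)=S(n(c),n(b))$. We first show that a block which is not regular is crossed in a bounded number of counted steps.

**Lemma 7.** *If $B$ is not regular, then $S(B)\le3\cdot10^6$.*

*Proof.* Let $n=n(b)$ and $\rho=5/12$. Consider the levels $c_i=b+q_i|B|\in\mathcal C$, where
$$(q_0,\dots,q_7)=\big(1,\ \tfrac7{12},\ \rho,\ \tfrac7{12}\rho,\ \rho^2,\ \tfrac7{12}\rho^2,\ \rho^3,\ 0\big).$$
They satisfy
$$c_i-F_n\le\tfrac{12}7(c_{i+1}-F_n),\qquad 0\le i\le6 .$$
For $i\le5$ this holds because $q_i\le\frac{12}7q_{i+1}$. For $i=6$ it holds because $\rho^3\le\frac57\cdot\frac19$ and $B$ is not regular.

Let $\tau_i=\sum_{k=n(c_i)}^{n-1}\gamma_k$, so that $\tau_7=0$. Comparing the outer terms of (2) with $m=n(c_i)$ gives
$$\sum_{k=n(c_i)}^{n-1}\gamma_k(M_k-F_n)\ \le\ \tfrac12\tau_i(c_i-F_n)\ \le\ \tfrac67\tau_i(c_{i+1}-F_n).$$
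By Lemma 3(a), all terms on the left are nonnegative. Moreover, the steps before $n(c_{i+1})$ have $M_k\ge c_{i+1}$, except possibly for one short step, whose size is at most $1/L_0$. Hence
$$\tau_i-\tau_{i+1}-1/L_0\le\tfrac67\tau_i,\qquad\text{that is,}\qquad\tau_i\le7\tau_{i+1}+7/L_0 .$$
Thus $L_0\tau_0\le7+7^2+\dots+7^7<10^6$, and (6) finishes the proof. ∎

We can now count the steps spent in a range of levels.

**Theorem 2.** *Let $\lambda>0$ and $T=L_0R^2/\lambda$. Suppose that $b_0\ge\lambda$ and that $[b_0,b_0+\lambda]$ is a union of $p$ blocks of length $\lambda/p$. Then for every $v\ge1$,*
$$S\big(n(b_0+\lambda),n(b_0)\big)\le C\Big(p\,v^{3.9}\log(2+T)+\frac Tv+T\sqrt{\frac vp}\,\Big). \tag{15}$$

*Proof.* We consider only these $p$ blocks and their descendants. Each has length at most $\lambda$ and lies above the level $\lambda$. If such a block $B=[b,c]$ is regular, then $F_{n(b)}\ge8\lambda/9$, and Lemma 3(b) gives
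$$G_{n(b)}\ge\frac{8\lambda}{9R}>0. \tag{16}$$
Put $D^*(B)=D(B)$ if $B$ is regular, and $D^*(B)=0$ otherwise. If $B^-$ is regular, the coefficient of $D(B^-)$ in (13) is at least $(1+\frac75\cdot\frac9{10})^2>5$. So every regular block satisfies
$$D^*(B)\ge D^*(B^+)+5D^*(B^-)+r(B)^2/3. \tag{17}$$

*Step 1: the cost of one gap.* Let $B$ be regular, and put $K=3\cdot10^6+\log_2(1+6T)$. We show that
$$S(n(b^+),n(c^-))\le K+\frac{7T}R\,r(B). \tag{18}$$

The steps with $n(b^+)\le k<m(B)$ are short. Consider one of them that is neither the first nor the last. Its starting value lies in the open gap, so shortness means $\gamma_kG_k^2\ge F_k-c^-$. By (5), the step at least halves $F_k-c^-$.

The step also ends above $c^-$. If it is counted by $S$, then (5) and Lemma 3(b) give
$$F_k-c^->\tfrac12\gamma_kG_k^2\ge\frac{\lambda}{6T}.$$
Since $F_k-c^-\le\lambda$ at the start, it follows that $S(n(b^+),m(B))\le3+\log_2(1+6T)$.

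If $m(B)=n(c^-)$, this proves (18). Otherwise add one for the long step, and apply (7) at the level $c^-$ with $i=m(B)+1$. We use the point $z$ that defines $r(B)$. It lies on a segment between two iterates, so it is within distance $R$ of $x_*$. This proves (18).

*Step 2: the cost of one block.* Let $W_j=15\big((6/5)^j-1\big)$. Then $W_0=0$ and $W_{j+1}=\frac65W_j+3$. We claim that for every block and every integer $j\ge0$,
$$S(B)\le(2^{j+1}-1)K+7T\Big(\frac56\Big)^j\frac{|B|}\lambda+\frac{7T}R\sqrt{W_jD^*(B)}. \tag{19}$$
For $j=0$ this follows from (8). For blocks that are not regular it follows from Lemma 7.

Let $B$ be regular, and assume (19) with index $j$ for its children. Add these two bounds to (18), and note that $|B^+|+|B^-|=\frac56|B|$. By the Cauchy–Schwarz inequality and (17),
$$\sqrt{W_jD^*(B^+)}+\sqrt{W_jD^*(B^-)}+r(B)\le\sqrt{\big(W_j+\tfrac15W_j+3\big)D^*(B)}=\sqrt{W_{j+1}D^*(B)} .$$
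This proves (19) with index $j+1$.

*Step 3: summation.* Number the $p$ blocks $B_1,\dots,B_p$ from the top down. Suppose that at least one is regular; otherwise all $D^*(B_i)$ vanish.

For all blocks down to the last regular one, the differences $G_{n(b)}^{-2}-G_{n(c)}^{-2}$ are defined. They are nonnegative by Theorem 1 and (12), and they telescope. By (16), their sum is at most $(9R/8\lambda)^2$. A regular $B_i=[b,c]$ has $c-F_{n(b)}\le10\lambda/(9p)$. Hence (12) gives
$$\sum_{i=1}^pD^*(B_i)\le\Big(\frac{5R}{4p}\Big)^2,\qquad\text{so}\qquad\sum_{i=1}^p\sqrt{D^*(B_i)}\le\frac{5R}{4\sqrt p}.$$
Summing (19) over the $p$ blocks, we obtain
$$S\big(n(b_0+\lambda),n(b_0)\big)\le2^{j+1}pK+7T(5/6)^j+34\,T\sqrt{(6/5)^j/p}.$$
Take the largest $j$ with $(6/5)^j\le v$. Since $2\le(6/5)^{3.9}$, we have $2^j\le v^{3.9}$, and (15) follows. ∎

We now specify the set of levels. Fix any scale $U>0$. For each $i\ge1$, divide $[2^{-i}U,2^{1-i}U]$ into $\lceil2^{3i/8}\rceil$ equal intervals, and place a scaled copy of $\mathcal K$ on each. Let $\mathcal C_U$ be the union of all these copies with $\{0\}\cup[U,\infty)$. It is closed, and it depends neither on the accuracy nor on the number of iterations.

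**Theorem 3.** *Run Algorithm 1 with $\mathcal C=f(x_*)+\mathcal C_U$. For every $0<\varepsilon\le U$, it reaches a point with $f(x^k)-f(x_*)\le\varepsilon$ within*
$$C\Big(1+\frac{L_0R^2}U\Big)\Big(\frac U\varepsilon\Big)^{7/8}+162L_1^2R^2$$
*iterations. For $U=L_0R^2$ this is*
$$C\Big(\frac{L_0R^2}\varepsilon\Big)^{7/8}+162L_1^2R^2 .$$
*In particular, if $f$ is convex and $L$-smooth and we take $L_0=L$, $L_1=0$ and $U=LR^2$, then for all $N\ge1$,*
$$\min_{k\le N}f(x^k)-f(x_*)\le\frac{C\,LR^2}{N^{8/7}}.$$

*Proof.* Let $\kappa=L_0R^2/U$. By (8), $S(0,n(U))\le1+7\kappa$.

For $i\ge1$, apply Theorem 2 with
$$b_0=\lambda=2^{-i}U,\qquad T=2^i\kappa,\qquad p=\lceil2^{3i/8}\rceil,\qquad v=2^{i/8}.$$
Since $\log(2+2^i\kappa)\le i+\kappa$, this range contributes at most
$$C\big(2^{6.9i/8}(i+\kappa)+\kappa2^{7i/8}\big)\le C(1+\kappa)2^{7i/8}.$$
Sum over $i\le\lceil\log_2(U/\varepsilon)\rceil$ and apply Lemma 3(c). The last claim follows by solving for $\varepsilon$, using $F_0\le LR^2/2$ for bounded $N$. ∎

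**Remark 2.** Theorem 3 concerns the best iterate. Suppose an accuracy $\varepsilon=2^{-i}U$ is prescribed, and add $[0,\varepsilon]$ to $\mathcal C_U$. The run is unchanged up to time $n(\varepsilon)$, and all later steps are short. Hence every later iterate is $\varepsilon$-optimal as well.

**Remark 3.** The Cantor set never has to be resolved exactly. Once $F_k$ is known to lie in a block shorter than $G_k^2/(L_0+2L_1G_k)$, the step is short. So $\gamma_k$ is found with logarithmically many comparisons.

The optimal value was used only to position the levels. For a prescribed accuracy, a periodic set removes this requirement.

**Theorem 4.** *Let $0<\varepsilon\le L_0R^2$, and put*
$$T_0=\frac{L_0R^2}\varepsilon,\qquad p_0=\lceil T_0^{3/8}\rceil,\qquad A=\frac\varepsilon{2p_0}.$$
*Algorithm 1 with $\mathcal C=A(\mathbb Z+\mathcal K)$ reaches a point with $f(x^k)-f(x_*)\le\varepsilon$ within $CT_0^{7/8}+162L_1^2R^2$ iterations.*

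*Proof.* After we subtract $f(x_*)$, the set $\mathcal C$ consists of copies of $A\mathcal K$ placed on a translate of the lattice $A\mathbb Z$. Choose a point $b_0\in[\varepsilon/2,\varepsilon]$ of that lattice. Put
$$\lambda_i=2^{i-1}\varepsilon,\qquad b_{i+1}=b_i+\lambda_i .$$
Then $b_i\ge\lambda_i$, and $[b_i,b_{i+1}]$ consists of $2^ip_0$ blocks of length $A$.

Let $I$ be the least integer with $2^I>T_0^{1/4}$. By (8), $S(0,n(b_I))\le1+14T_0^{3/4}$. For $0\le i<I$, apply Theorem 2 with
$$T=2^{1-i}T_0,\qquad p=2^ip_0,\qquad v=2^{-i/2}T_0^{1/8}\ge1 .$$
The range $[b_i,b_{i+1}]$ contributes at most
$$C\big(2^{-0.95i}\,T_0^{6.9/8}\log(2+2T_0)+2^{-i/2}T_0^{7/8}\big).$$
These contributions sum to at most $CT_0^{7/8}$. Lemma 3(c) completes the proof. ∎

## 6 Conclusion

The two observed quantities in the template of [11], the function error and the gradient norm, carry enough information to accelerate gradient descent. No counter, stored vector or randomness is needed. For a prescribed accuracy, the raw function value can replace the error.

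The optimal exponent for memoryless rules remains open. Our analysis loses part of the exponent because the recovery after a failed long step is charged at the unaccelerated rate of Lemma 4. It would be interesting to know whether a memoryless rule can accelerate these recoveries too and reach the silver rate.

## Appendix A. Memoryless rules that do not accelerate

The rule of Theorem 3 depends on $F$ and $G$ separately. We show that this is necessary, in the sense that the three usual one-variable forms cannot accelerate. They include $(L_0,L_1)$-GD, clipping, and the Polyak step size, which has an $O(1/N)$ guarantee [8].

Normalize $L=R=1$. For a fixed rule, let $E_N$ be the supremum of $\min_{k\le N}F_k$ over all convex $1$-smooth functions and all starting points within distance $1$ of a minimizer. The proof below uses the Huber example of [3] and the quadratic zigzag that [9] used for the Polyak step size.

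**Theorem 5.** *Let $\psi:(0,\infty)\to(0,\infty)$ be arbitrary. Each of the rules $\gamma=\psi(G)$, $\gamma=\psi(F)$ and $\gamma=\psi(F/G^2)$ satisfies $\liminf_{N\to\infty}NE_N>0$.*

*Proof.* Let
$$\Sigma=\{(F,G):G>0,\ G^2/2\le F\le G-G^2/2\}.$$
This is the feasible region in [11, Appendix A]. On $\Sigma$ we have $G\le1$ and $F\le1/2$. Let $H_G(x)$ equal $x^2/2$ for $|x|\le G$, and $G|x|-G^2/2$ otherwise.

*Case 1: $\gamma\le2$ on $\Sigma$.* Take $f=H_G$ with $G=1/(4N+1)$ and $x^0=1$. For $k\le N$, the iterates remain in $[1-2NG,1]\subset[G,1]$, so their pairs $(F_k,G_k)$ lie in $\Sigma$. Therefore
$$F_k\ge G(1-2NG)-G^2/2=\frac1{8N+2}.$$

In the remaining cases the rule takes a value $h>2$ at some $(F,G)\in\Sigma$. Put $u=F/G^2\ge1/2$.

*Case 2: $h\ge2u+1$.* Put $\xi=F/G+G/2\in[G,1]$ and $w=hG/2-\xi\ge0$. Take
$$f(x)=H_G\big(\max\{|x|-w,0\}\big),\qquad x^0=w+\xi .$$
The point $x^0$ is at distance $\xi\le1$ from a minimizer, and it has error $F$ and gradient norm $G$. The method alternates between $x^0$ and $-x^0$, so $E_N\ge F$ for all $N$.

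If the rule depends only on $G$ or only on $F$, we can change the other coordinate so that $F=G^2/2$, while staying in $\Sigma$. Then $h>2=2u+1$, so Case 2 applies.

*Case 3: the rule is $\psi(F/G^2)$ and $2<h<2u+1$.* Then $h<4u$. Put
$$\mu=\frac1{h(2N+1)},\qquad\mu'=\frac2h-\mu<1,\qquad f(x)=\tfrac12(\mu'x_1^2+\mu x_2^2).$$
On the unit circle, $f/\|\nabla f\|^2$ takes every value in $[1/(2\mu'),1/(2\mu)]$. For large $N$ this interval contains $u$. Start from a unit vector at which the ratio equals $u$.

A step of size $h$ multiplies the two coordinates by $-(1-h\mu)$ and $1-h\mu$. The ratio is therefore preserved, and the rule chooses $h$ at every step. For $k\le N$,
$$F_k\ge\frac\mu2(1-h\mu)^{2N}\ge\frac1{2eh(2N+1)}.$$

In all three cases $\liminf_{N\to\infty}NE_N>0$. ∎
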